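\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\title{Tight Covering Numbers for Learning with Operational Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior knowledge about the cost of a decision can confine a linear model to the intersection of an $\ell_q$ ball in $\R^p$ with $V$ halfspaces. Tulabandhula and Rudin bounded the empirical covering number of such a class by counting lattice points. We give a bound in terms of the intrinsic volumes of the feasible set, and we show that it is tight for every system of constraints. It determines the worst-case covering number, over samples of any given size and feature scales, up to an absolute constant in the radius and a factor of $4p\,e^{(V+1)/2}$ in the number of balls. The bound involves no eigenvalue of the design and no constraint margin, and it extends to convex costs. The main step is a sharp analogue of Hadamard's determinant inequality for intrinsic volumes. We also remove the eigenvalue from the lattice bound itself.
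\end{abstract}

\section{Introduction}\label{sec:intro}

A practitioner who fits a predictive model often knows something about the cost of acting on its predictions. Tulabandhula and Rudin \cite{TR13} showed that, in problems such as scheduling and purchasing, this knowledge leads to linear constraints on the model's coefficients. Their main theorem bounds the covering number of the constrained class by the number of integer points in a polyhedron. It leads to three questions.
\begin{enumerate}
\item[Q1.] Can the constraints be used when the features are collinear, or outnumber the examples?
\item[Q2.] For a given set of constraints, how large can the covering number really be?
\item[Q3.] Can we work with a nonlinear cost directly, without relaxing it to a halfspace?
\end{enumerate}
The lattice count does not answer these questions. Its resolution is inversely proportional to the smallest eigenvalue of the design, it comes with no lower bound, and in high dimensions it can miss the effect of the constraints altogether.

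In this work we measure the feasible set by its intrinsic volumes. Let $T\subset\R^p$ be the set of feasible coefficient vectors, with each coordinate multiplied by the scale of its feature. Let $v_k(T)$ be its $k$th intrinsic volume, and let $\kappa_k$ be the volume of the unit ball in $\R^k$. We prove that the covering numbers $N_S(\epsilon)$ on samples $S$ of size $n$ with these scales satisfy
\begin{equation}\label{eq:summary}
\frac1{4p}\sum_{k=0}^{n}\frac{v_k(T)}{\kappa_k(C\epsilon)^k}
\;\le\;\max_S N_S(\epsilon)\;\le\;
e^{m/2}\sum_{k=0}^{n}\frac{v_k(T)}{\kappa_k(\epsilon/2)^k}.
\end{equation}
Here $C$ is an absolute constant, and $m$ is at most one plus the rank of the constraints. This holds for every feasible system of constraints and all $n$, $p$ and $\epsilon$, so it addresses Q1 and Q2. A cost computed from a few predictions gives constraints of small rank, which answers Q3 for convex costs.

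The difficulty in (\ref{eq:summary}) is that a sample with correlated features can stretch $T$ by a factor of $\sqrt p$ in some direction. We show that it can nevertheless increase $v_k(T)$ by a factor of at most $(1+m/k)^{k/2}$. The reason is that only $k+m$ coordinates can vary along a $k$-dimensional face.

Section \ref{sec:setup} introduces the lattice count and the intrinsic volume sum, and Section \ref{sec:examples} compares them on examples. Section \ref{sec:connections} sharpens the lattice count and discusses related work. Section \ref{sec:bound} contains the main theorem, the resulting generalization bound, and the proof.

\section{The Lattice Count and the Intrinsic Volume Sum}\label{sec:setup}

Fix $1\le q\le2$ and let $1/q+1/r=1$. A \emph{sample} is a list $S=\{x_i\}_{i=1}^n$ of points in $\R^p$ with $\|x_i\|_r\le X_b$. The matrix $X$ has rows $x_i^T$ and columns $h_1,\dots,h_p$. Our hypothesis space is $\F=\{x\mapsto\beta^Tx:\beta\in\B\}$, where
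\[
\B=\{\beta\in\R^p:\ \|\beta\|_q\le B_b,\ \ c_\nu^T\beta+\delta_\nu\le1\ \text{ for }\nu=1,\dots,V\}
\]
is assumed nonempty. Its restriction to $S$ is $\F_{|S}=X\B$. We write
\[
N_S(\epsilon):=N(\sqrt n\,\epsilon,\F_{|S},\|\cdot\|_2)
\]
for the least number of closed Euclidean balls of radius $\sqrt n\,\epsilon$ that cover $\F_{|S}$.

For the \textbf{lattice count}, assume that every $\delta_\nu>0$ and every $h_j\ne0$. Put $\alpha_j=n^{1/r}X_bB_b/\|h_j\|_r$. Let $\tilde X$ have columns $\alpha_jh_j$, and let $\tilde c_\nu$ have entries $\alpha_jc_{j\nu}$. Define
\[
P^L=\{z\in\mathbb Z^p:\|z\|_1\le L\},\qquad
P_c^L=\{z\in P^L:\tilde c_\nu^Tz\le L\text{ for all }\nu\},
\]
and set $K_0=\lceil X_b^2B_b^2/\epsilon^2\rceil$ and $\Delta=\max_\nu\|\tilde c_\nu\|_1/\delta_\nu$. Theorem 6 of \cite{TR13} states that, for $\epsilon<X_bB_b$,
\begin{equation}\label{eq:old}
N_S(\epsilon)\le\min\{|P^{K_0}|,|P_c^{K}|\},\qquad
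K=\max\left\{K_0,\left\lceil\frac{nX_b^2B_b^2}{\lambda_{\min}(\tilde X^T\tilde X)}\,\Delta^2\right\rceil\right\}.
\end{equation}

For the \textbf{intrinsic volume sum}, the $\delta_\nu$ may be any real numbers, and $V$ may be countably infinite. We count constraints by
\[
m:=1+\dim\operatorname{span}\{c_\nu:\ c_\nu\text{ has at least two nonzero entries}\}.
\]
Thus $m\le V+1$, and bounds on individual coefficients are not counted. A vector $\sigma\in(0,\infty)^p$ is a \emph{scale} for $S$ if $\|h_j\|_2\le\sqrt n\,\sigma_j$ for all $j$. When no column vanishes, the \emph{standard scale} $\sigma_j=\|h_j\|_r/n^{1/r}$ is one choice, and it satisfies $\|\sigma\|_r\le X_b$.

\begin{definition}[Intrinsic Volume Sum]
Let $B_2^k$ be the Euclidean unit ball in $\R^k$, with volume $\kappa_k=\pi^{k/2}/\Gamma(k/2+1)$. The intrinsic volumes of a nonempty compact convex set $A\subset\R^p$ are defined by Steiner's formula, $\vol_p(A+uB_2^p)=\sum_{k=0}^p\kappa_{p-k}v_k(A)u^{p-k}$ for $u\ge0$, and by $v_k=0$ for $k>p$. Given $\sigma$, we put
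\[
D=\diag(\sigma),\qquad T=D\B,\qquad
\Xi_d(\epsilon)=\sum_{k=0}^{d}\frac{v_k(T)}{\kappa_k\epsilon^k}.
\]
\end{definition}

We use the following classical facts \cite{Sch}. The functional $v_k$ is nonnegative, continuous in the Hausdorff metric, and invariant under isometric embeddings. Also $v_0=1$, and $v_k(A)=0$ for $k>\dim A$. If $G$ is a $k\times p$ matrix of independent standard Gaussians, Tsirelson's formula \cite{Tsi} reads
\begin{equation}\label{eq:tsirelson}
v_k(A)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\vol_k(GA).
\end{equation}
Hadwiger's formula for the Wills functional \cite{Had} states that, for $t>0$,
\begin{equation}\label{eq:wills}
W_A(t):=\Big(\frac t{\sqrt{2\pi}}\Big)^p\int_{\R^p}e^{-t^2\dist(x,A)^2/2}\,dx
=\sum_{k=0}^pv_k(A)\Big(\frac t{\sqrt{2\pi}}\Big)^k .
\end{equation}
Integrating (\ref{eq:wills}) term by term gives
\begin{equation}\label{eq:mixture}
\int_0^\infty\epsilon^2t\,e^{-\epsilon^2t^2/2}\,W_A(t)\,dt=\sum_{k=0}^p\frac{v_k(A)}{\kappa_k\epsilon^k}.
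\end{equation}
Finally, let $w=\E\max_{\theta\in T}g^T\theta=v_1(T)/\sqrt{2\pi}$ be the Gaussian width of $T$, where $g$ is a standard Gaussian vector. The Chevet--McMullen inequality $v_k\le v_1^k/k!$ \cite{McM} gives $W_T(t)\le e^{tw}$. Substituting this into (\ref{eq:mixture}) and integrating by parts, we obtain an estimate that is convenient in examples:
\begin{equation}\label{eq:width}
\Xi_p(\epsilon)\le1+\sqrt{2\pi}\,(w/\epsilon)\,e^{w^2/(2\epsilon^2)}.
\end{equation}

\section{Conceptual Examples}\label{sec:examples}

We illustrate the bound $N_S(\epsilon)\le e^{m/2}\Xi_p(\epsilon/2)$, proved in Theorem \ref{thm:main}, on four hypothesis spaces. The first two are simple cases where the lattice count has the wrong order. The third has a nonlinear cost. The fourth shows that a factor exponential in $m$ is necessary.

\subsection{Limits on Individual Coefficients}
Let $q=1$, $X_b=B_b=1$, $\sigma=(1,\dots,1)$ and $\epsilon<1$. Require $|\beta_j|\le1/b$ for all $j$, where $b\le p$ is a positive integer. There are $2p$ constraints, but $m=1$. The width $w$ is the expected average of the $b$ largest $|g_j|$. Jensen's inequality gives $e^{\lambda w}\le(2p/b)e^{\lambda^2/2}$ for all $\lambda>0$, so $w^2\le2\log(2p/b)$. By (\ref{eq:width}),
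\[
\log N_S(\epsilon)=O\big(\epsilon^{-2}\log(2p/b)\big).
\]
When $b$ is proportional to $p$, this does not depend on the dimension.

In contrast, (\ref{eq:old}) grows like $p^{K_0}$. This happens for \emph{every} system of constraints that allows $\beta=0$. For such a system $\delta_\nu\le1$, so each $z\in\{0,\pm1\}^p$ satisfies $\tilde c_\nu^Tz\le\Delta\le K$ (see Proposition \ref{prop:lattice} for the last inequality). The bound in (\ref{eq:old}) is therefore at least $2^{K_0}\binom p{K_0}$.

\subsection{A Single Cost Constraint}
With the same $q$, $X_b$, $B_b$ and $\sigma$, require only that $\beta_1+\dots+\beta_b\ge1-\rho$, where $0<\rho<1$. A feasible $\beta$ is $1-\rho$ times a probability vector on the first $b$ coordinates, plus a vector of $\ell_1$ norm at most $\rho$. Hence $w\le\sqrt{2\log b}+\rho\sqrt{2\log(2p)}$. As $p\to\infty$ with the other parameters fixed,
\[
\log N_S(\epsilon)\le(4+o(1))\,\rho^2\epsilon^{-2}\log p .
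\]
The set $P_c^K$ contains all nonnegative points of $P^K$. So the logarithm of the bound in (\ref{eq:old}) is $(1+o(1))K_0\log p$, however small $\rho$ is.

\subsection{Convex Operational Costs}
Suppose the operational cost is a finite convex function of the predictions on $b$ unlabeled instances. A bound on the cost is equivalent to countably many linear constraints whose normals lie in the span of those instances. Thus $m\le b+1$, and (\ref{eq:summary}) applies to the exact feasible set. For the housing problem of \cite{TR13} we get $m\le7$. For the quadratic constraint derived there for a call center, which (\ref{eq:old}) does not cover, we get $m\le25$.

\subsection{Tied Coefficients}\label{sec:tied}
Fix $a\ge1$ and let $b=\lceil e^2a^2\rceil$. Take $q=2$, $p=db$, $B_b=1$, $X_b=\sqrt p$ and $\sigma=(1,\dots,1)$. Require $\beta$ to be constant on each of $d$ blocks of size $b$. Then $m\le db$ and $T$ is a $d$-dimensional unit ball, so $w\le\sqrt d$.

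Let $S$ consist of the $2^d$ sign vectors that are constant on the blocks. Then $\F_{|S}/\sqrt n$ is a $d$-dimensional ball of radius $\sqrt b$. At $\epsilon=\sqrt b/e$, a comparison of volumes gives $N_S(\epsilon)\ge e^d$. On the other hand, (\ref{eq:width}) gives $\Xi_p(\epsilon/a)\le1+\sqrt{2\pi d}\,e^{d/2}$. The ratio is exponential in $m$ as $d\to\infty$. So the factor $e^{m/2}$ in (\ref{eq:summary}) cannot be replaced by $e^{o(m)}$, whatever constant is used in the radius.

\section{Connections to Lattice Counting and Convex Geometry}\label{sec:connections}

The bound (\ref{eq:old}) builds on Maurey's sampling argument, which Zhang \cite{Zha} used for classes with only a norm constraint. For $q=2$ and one halfspace, \cite{TR14} reduces the bound $(1+2X_bB_b/\epsilon)^p$ by the relative volume of a spherical cap. The later study \cite{TR15} adds Rademacher bounds for other kinds of side knowledge. For multiple linear constraints it retains (\ref{eq:old}), and we know of no subsequent improvement. For general classes, Rudelson and Vershynin \cite{RV} determine the logarithm of the worst-case covering number up to constants, under a regularity assumption. Their answer is the shattering dimension, which is itself a supremum over samples.

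Bounding the covering number of a set by \emph{its own} intrinsic volumes is an old idea. With dimension-dependent constants it goes back to Vitushkin and Ivanov (see \cite{YC}), and sums of this form appear in the theory of finite packings \cite{GW}. Mourtada \cite{Mou} characterizes $\log W_A$ up to absolute constants through covering numbers and local widths. Dospolova, Germanskov and Zaporozhets \cite{DGZ} prove a Sudakov inequality for $W_A$. Lemma \ref{lem:cover} below belongs to this line of work, and we prove it in the form that we need.

Our task is to pass from the intrinsic volumes of $\F_{|S}$, which depend on the sample, to those of $T$. Linear contractions do not increase intrinsic volumes \cite{PP}, so $v_k(UT)\le\|U\|^kv_k(T)$. For a matrix with unit columns, however, $\|U\|^k$ can be $p^{k/2}$. Lemma \ref{lem:hadamard}, which is the main new ingredient, replaces this by a factor below $e^{m/2}$.

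\subsection{The Lattice Count Without the Eigenvalue}

We first improve (\ref{eq:old}) in its own terms, and compare the result with $\Xi_p$. The improvement comes from replacing independent sampling by determinantal sampling with prescribed inclusion probabilities, a device used in survey sampling \cite{LM}.

\begin{proposition}\label{prop:lattice}
In the setting of (\ref{eq:old}), but allowing $\lambda_{\min}=0$, let $K_1=\max\{K_0,\lceil\Delta\rceil\}$.
\begin{enumerate}
\item[(i)] $N_S(\epsilon)\le\min\{|P^{K_0}|,|P_c^{K_1}|\}$. Moreover $K_1\le K$, so this bound never exceeds (\ref{eq:old}).
\item[(ii)] For the standard scale, $\Xi_p(3\epsilon)\le4p\min\{|P^{K_0}|,|P_c^{K_1}|\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\beta\in\B$ and, as in \cite{TR13}, put $\tilde\beta_j=\beta_j/\alpha_j$. Then $X\beta=\tilde X\tilde\beta$ and $c_\nu^T\beta=\tilde c_\nu^T\tilde\beta$. By H\"older's inequality, $\|\tilde\beta\|_1\le1$ and every column of $\tilde X$ has squared Euclidean norm at most $nX_b^2B_b^2$. In particular $\lambda_{\min}\le nX_b^2B_b^2$, so $K\ge\lceil\Delta^2\rceil\ge\lceil\Delta\rceil$. The sets $P_c^L$ increase with $L$, which proves the second claim in (i).

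Fix a positive integer $L$. Let $f_j$ be the fractional part of $L|\tilde\beta_j|$, and choose $f_0\in[0,1)$ so that $\sum_{j=0}^pf_j$ is an integer. By the Schur--Horn theorem \cite{Horn}, $f$ is the diagonal of an orthogonal projection $H$. The determinantal measure of $H$ \cite{Lyo} gives a random $\zeta\in\{0,1\}^{p+1}$ with
\[
\textstyle\sum_j\zeta_j=\sum_jf_j,\qquad \E\zeta_j=f_j,\qquad \E\zeta_i\zeta_j=f_if_j-H_{ij}^2\quad(i\ne j).
\]
Its covariance is $\diag(f)-(H_{ij}^2)_{ij}\preceq\diag(f)$, by the Schur product theorem.

For $1\le j\le p$, set $z_j=\sign(\tilde\beta_j)(\lfloor L|\tilde\beta_j|\rfloor+\zeta_j)$. Then $\|z\|_1\le\lceil L\|\tilde\beta\|_1\rceil\le L$, and
\[
\E\|\tilde X(z/L-\tilde\beta)\|_2^2\le\frac{nX_b^2B_b^2}{L^2}\sum_{j=1}^pf_j\le\frac{nX_b^2B_b^2}{L}.
\]
Every outcome also satisfies $\|z-L\tilde\beta\|_\infty\le1$. Hence $\tilde c_\nu^Tz\le L(1-\delta_\nu)+\|\tilde c_\nu\|_1$, which is at most $L$ when $L\ge\Delta$. Taking $L=K_0$ and $L=K_1$ proves (i).

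For (ii), use the sample provided by Theorem \ref{thm:main}(b), whose proof does not depend on this proposition. That sample has the same standard scale as $S$, and hence the same $\tilde c_\nu$ and $K_1$. Applying (i) to it gives (ii).
\end{proof}

Part (ii) says that the lattice count never beats the intrinsic volume bound by more than a factor of $6$ in the radius and $4p\,e^{m/2}$ in the count. Section \ref{sec:examples} shows that no such statement holds in the other direction.

\section{Generalization Bound with Intrinsic Volumes}\label{sec:bound}

We now state the main theorem. We then derive a generalization bound from it, and finish the section with its proof.

\begin{theorem}[Main result, two-sided covering number bound]\label{thm:main}
Let $\sigma\in(0,\infty)^p$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] For every sample $S$ with scale $\sigma$, and with $d=\rank X$,
\[
N_S(2\epsilon)\ \le\ \Phi(\epsilon):=1+\sum_{k=1}^{d}\Big(1+\frac mk\Big)^{k/2}\frac{v_k(T)}{\kappa_k\epsilon^k}\ \le\ e^{m/2}\,\Xi_d(\epsilon).
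\]
For every $\eta>0$ we also have
\[
N_S(\epsilon+\eta)\le\big(1+d\log(1+2X_bB_b/\eta)\big)\,\Phi(\epsilon).
\]
In both bounds, the centers of the cover can be taken in $\F_{|S}$.
\item[(b)] If $\|\sigma\|_r\le X_b$, there is a sample with $|x_{ij}|=\sigma_j$ for all $i,j$ such that
\[
N_S(\epsilon)\ge\frac{\Xi_p(3\epsilon)}{4p}.
\]
\item[(c)] There is an absolute constant $C$ for which the following holds. If $\|\sigma\|_r\le X_b$, then for every $n\ge1$ there is a sample of size $n$ with $|x_{ij}|\le\sigma_j$ for all $i,j$ such that
\[
N_S(\epsilon)\ge\frac{\Xi_n(C\epsilon)}{4p}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) give (\ref{eq:summary}). Apart from the constant in the radius, they determine the logarithm of the worst-case covering number to within the \emph{additive} term $m/2+\log(4p)$. The bound also has the right behavior at fine scales. For fixed $S$ and $\epsilon\to0$, it is $O(\epsilon^{-\min\{d,\dim\B\}})$, whereas (\ref{eq:old}) has order $\epsilon^{-2p}$.

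To pass to generalization, let the pairs $(x_i,y_i)$ be drawn independently from one distribution. Let the loss $l$ take values in $[0,1]$ and be $\mathcal L$-Lipschitz in the prediction. Write $R^{\rm true}$ and $R^{\rm emp}$ for the expected and empirical risks.

\begin{theorem}[Generalization bound]\label{thm:gen}
There is an absolute constant $C_0$ such that, for $0<\delta<1$, with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^{\rm true}(l\circ f)\le R^{\rm emp}(l\circ f)+C_0\mathcal L\int_0^{X_bB_b}\sqrt{\frac{\log\Phi(\epsilon/2)}{n}}\,d\epsilon+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
Here $\Phi$ may be computed with any scale of the observed sample.
\end{theorem}

\begin{proof}
The standard Rademacher bound and the contraction lemma \cite{MRT} give this inequality with middle term $2\mathcal L\,\E_\varepsilon\sup_{f\in\F}\frac1n\sum_i\varepsilon_if(x_i)$, where the $\varepsilon_i$ are independent random signs. By Dudley's inequality \cite{Dud}, the expectation is at most an absolute constant times $\int_0^{X_bB_b}\sqrt{\log N_S(\epsilon)/n}\,d\epsilon$. Now apply Theorem \ref{thm:main}(a).
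\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Throughout, $\Pi$ is the nearest-point map onto the compact convex set $A$ under discussion. It is $1$-Lipschitz and satisfies $(x-\Pi x)^T(a-\Pi x)\le0$ for $a\in A$. The gradient of $\frac12\dist(x,A)^2$ is $x-\Pi x$.

The first lemma spreads mass over $A$ so that every ball of radius $\epsilon$ centered in $A$ receives at least one unit.

\begin{lemma}\label{lem:cover}
Let $A\subset\R^n$ be nonempty, compact and convex, and let $\epsilon>0$. There is a measure $Q$ on $A$, of total mass $\sum_kv_k(A)/(\kappa_k\epsilon^k)$, such that $Q\{y:\|y-a\|_2\le\epsilon\}\ge1$ for all $a\in A$.
\end{lemma}

\begin{proof}
For a Borel set $Z\subset A$, define
\[
Q(Z)=\int_0^\infty\epsilon^2t\,e^{-\epsilon^2t^2/2}\Big(\frac t{\sqrt{2\pi}}\Big)^n\int_{\Pi^{-1}(Z)}e^{-t^2\dist(x,A)^2/2}\,dx\,dt.
\]
The total mass is given by (\ref{eq:mixture}). The construction commutes with translations, so assume $a=0$. Substituting $x=g/t$ and using Tonelli's theorem,
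\begin{equation}\label{eq:ballmass}
Q\{y:\|y\|_2\le\epsilon\}=\E\int_0^\infty\epsilon^2t\,e^{-\epsilon^2t^2/2}\,e^{\psi(t)}\,\mathbf 1\{\|\Pi(g/t)\|_2\le\epsilon\}\,dt,
\end{equation}
where $g$ is standard Gaussian and $\psi(t)=\frac12\|g\|_2^2-\frac12\dist(g,tA)^2$. Since $A$ is convex and contains $0$, the sets $tA$ increase with $t$. So $\psi$ is nonnegative and nondecreasing.

Fix $g$. Let $t_0=\sup\{t>0:\|\Pi(g/t)\|_2\ge\epsilon\}$, with $t_0=0$ if this set is empty. It is finite because $\|\Pi(g/t)\|_2\le\|g\|_2/t$. If $t_0>0$, then $y=\Pi(g/t_0)$ has norm at least $\epsilon$, by continuity. The projection inequality at $a=0$ gives $g^Ty\ge t_0\|y\|_2^2$, and therefore
\[
\psi(t_0)=t_0\,g^Ty-\tfrac12t_0^2\|y\|_2^2\ge\tfrac12t_0^2\epsilon^2 .
\]
Thus, whether or not $t_0=0$, for $t>t_0$ the indicator in (\ref{eq:ballmass}) equals one and $\psi(t)\ge t_0^2\epsilon^2/2$. The inner integral is then at least $e^{t_0^2\epsilon^2/2}\int_{t_0}^\infty\epsilon^2t\,e^{-\epsilon^2t^2/2}dt=1$.
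\end{proof}

Next we need the rate at which $v_k$ changes under a linear deformation. Let $F$ be a nonempty face of a polytope $A$, where $F=A$ is allowed. Write $E_F$ for its direction space and $P_F$ for the orthogonal projection onto $E_F$. Let $\gamma_F$ be the standard Gaussian measure, within $E_F^\perp$, of the normal cone of $A$ at $F$. Put $a_F=\gamma_F\vol_{\dim F}(F)\ge0$. The following is a first variation formula of the classical Schl\"afli type. It says that changes in the angles $\gamma_F$ contribute nothing to first order.

\begin{lemma}\label{lem:variation}
For a polytope $A\subset\R^p$ and a symmetric matrix $M$, we have $v_k(A)=\sum_{\dim F=k}a_F$ and
\[
\frac{d}{du}\Big|_{u=0}v_k\big((I+uM)^{1/2}A\big)=\frac12\sum_{\dim F=k}a_F\tr(MP_F).
\]
\end{lemma}

\begin{proof}
Put $\xi(x)=x-\Pi x$ and $\phi_t(x)=(t/\sqrt{2\pi})^pe^{-t^2\|\xi(x)\|_2^2/2}$. The cells $Z_F=\Pi^{-1}(\operatorname{relint}F)$ partition $\R^p$. Each is the orthogonal sum of $\operatorname{relint}F$ and the normal cone at $F$. Hence the Jacobian $\Pi'$ equals $P_F$ almost everywhere on $Z_F$, and
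\begin{equation}\label{eq:cell}
\int_{Z_F}\phi_t=a_F\,(t/\sqrt{2\pi})^{\dim F}.
\end{equation}
Comparing with (\ref{eq:wills}) gives the formula for $v_k(A)$.

Let $A_u=(I+uM)^{1/2}A$ and $\rho_u(x)=\min_{a\in A}(x-a)^T(I+uM)(x-a)$. A change of variables gives
\[
W_{A_u}(t)=\Big(\frac t{\sqrt{2\pi}}\Big)^p\det(I+uM)^{1/2}\int_{\R^p}e^{-t^2\rho_u(x)/2}\,dx.
\]
The minimizer defining $\rho_0(x)$ is unique, so the derivative of $\rho_u$ at $u=0$ is $\xi^TM\xi$. The bound $|\rho_u-\rho_0|\le|u|\,\|M\|\,\rho_0$ justifies differentiating under the integral. We get
\[
\frac{d}{du}\Big|_{u=0}W_{A_u}(t)=\frac12\int\big(\tr M-t^2\xi^TM\xi\big)\phi_t .
\]
The map $\xi$ is Lipschitz, $\nabla\phi_t=-t^2\xi\phi_t$, and $\phi_t$ has Gaussian decay. Integration by parts therefore gives $\int t^2\xi^TM\xi\,\phi_t=\int\tr(M(I-\Pi'))\phi_t$. Using (\ref{eq:cell}),
\[
\frac{d}{du}\Big|_{u=0}W_{A_u}(t)=\frac12\int\tr(M\Pi')\phi_t=\frac12\sum_Fa_F\tr(MP_F)\Big(\frac t{\sqrt{2\pi}}\Big)^{\dim F}.
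\]
The coefficients of the polynomial $W_{A_u}$ are fixed linear combinations of its values at $p+1$ distinct points $t$. They are thus differentiable at $u=0$, and we may compare coefficients.
\end{proof}

Hadamard's inequality says that a square matrix with unit columns cannot increase volume. The next lemma extends this to every intrinsic volume. Hadamard's inequality is the case $k=p$, $m=0$.

\begin{lemma}\label{lem:hadamard}
Let $k\ge1$ and $m\ge0$ be integers. Let $A\subset\R^p$ be a polytope such that at most $k+m$ coordinates are nonconstant on each $k$-dimensional face. If every column of $U\in\R^{n\times p}$ has Euclidean norm at most one, then
\[
v_k(UA)\le\Big(1+\frac mk\Big)^{k/2}v_k(A).
\]
The factor is best possible for every $k$ and $m$.
\end{lemma}

\begin{proof}
Let $\Sigma=U^TU$. For $0\le s\le1$, put
\[
\Sigma_s=I+s(\Sigma-I),\qquad v(s)=v_k(\Sigma_s^{1/2}A).
\]
Two matrices with the same Gram matrix map $A$ to congruent sets. So $v(0)=v_k(A)$ and $v(1)=v_k(UA)$. The function $v$ is continuous.

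Fix $s<1$, so that $\Sigma_s$ is positive definite. Let $M=\Sigma_s^{-1/2}(\Sigma-I)\Sigma_s^{-1/2}$. The Gram matrix of $(I+uM)^{1/2}\Sigma_s^{1/2}$ is $\Sigma_{s+u}$. Hence Lemma \ref{lem:variation}, applied to $\Sigma_s^{1/2}A$, computes $v'(s)$.

A $k$-dimensional face of $\Sigma_s^{1/2}A$ has the form $F_s=\Sigma_s^{1/2}F$, where $F$ is a $k$-dimensional face of $A$. Let the columns of $R\in\R^{p\times k}$ be an orthonormal basis of $E_F$. Then $P_{F_s}=\Sigma_s^{1/2}R(R^T\Sigma_sR)^{-1}R^T\Sigma_s^{1/2}$, and so
\[
\tr(MP_{F_s})=\tr\big[(R^T\Sigma_sR)^{-1}R^T(\Sigma-I)R\big]=\sum_{i=1}^k\frac{\mu_i}{1+s\mu_i},
\]
where $\mu_1,\dots,\mu_k\ge-1$ are the eigenvalues of $R^T(\Sigma-I)R$.

Let $J$ be the set of coordinates that are nonconstant on $F$. Since $E_F\subset\R^J$, the projection $RR^T$ is dominated by the coordinate projection onto $\R^J$. As $\Sigma\succeq0$ and $\Sigma_{jj}\le1$,
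\[
\sum_{i=1}^k\mu_i=\tr(\Sigma RR^T)-k\le\sum_{j\in J}\Sigma_{jj}-k\le m .
\]
The function $\mu\mapsto\mu/(1+s\mu)$ is increasing and concave on $[-1,\infty)$. By Jensen's inequality, $\tr(MP_{F_s})\le m/(1+sm/k)$ for every such face. The weights in Lemma \ref{lem:variation} are nonnegative and sum to $v(s)$, so
\[
v'(s)\le\frac{m}{2(1+sm/k)}\,v(s).
\]
Thus $v(s)(1+sm/k)^{-k/2}$ is nonincreasing on $[0,1]$, which is the claimed inequality.

For sharpness, take $p=k+m$. By the Schur--Horn theorem there is an orthogonal projection $H$ of rank $k$ whose diagonal entries all equal $k/p$. The matrix $U=\sqrt{p/k}\,H$ has unit columns. Equality holds for every $k$-dimensional polytope in the range of $H$.
\end{proof}

Our set $T$ need not be a polytope. We approximate it in a way that keeps the $\ell_q$ constraint a sum over coordinates, so that locally it acts as a single linear constraint. The counting is then the usual argument for the sparsity of basic solutions in linear programming.

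\begin{lemma}\label{lem:faces}
The set $T$ is a Hausdorff limit of polytopes in which, for every $k$, at most $k+m$ coordinates are nonconstant on each $k$-dimensional face.
\end{lemma}

\begin{proof}
Multiplication by $D$ preserves this property, so it suffices to treat $\B$. Enumerate the rationals, and choose a supporting line of $u\mapsto|u|^q$ at each. Let $\chi_i$ be the maximum of the first $i$ lines. It is convex and piecewise linear, and $\chi_i(u)\uparrow|u|^q$. Define
\[
\B_i=\Big\{\beta\in[-B_b,B_b]^p:\ \sum_j\chi_i(\beta_j)\le B_b^q,\ \ c_\nu^T\beta+\delta_\nu\le1\text{ for }\nu\le\min\{i,V\}\Big\}.
\]
These polytopes decrease to $\B$, so they converge to it in the Hausdorff metric.

Let $F$ be a $k$-dimensional face of $\B_i$, and let $J$ be its set of nonconstant coordinates. Choose $\beta\in F$ such that, for each $j\in J$, the value $\beta_j$ is not a breakpoint of $\chi_i$ and no constraint on $\beta_j$ alone is tight. This is possible because only finitely many proper affine subspaces of the affine hull of $F$ are excluded.

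Consider the vectors $z\in\R^J$ such that $\sum_{j\in J}\chi_i'(\beta_j)z_j=0$, and $c_\nu^Tz=0$ for every $c_\nu$ with at least two nonzero entries. They form a space of dimension at least $|J|-m$. For each such $z$ and all small $u$, both points $\beta\pm uz$ lie in $\B_i$. Since $F$ is a face containing their midpoint, both lie in $F$. Therefore $z\in E_F$, and $k\ge|J|-m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The matrix $U=XD^{-1}/\sqrt n$ has columns of norm at most one, and $A:=\F_{|S}/\sqrt n=UT$. Lemmas \ref{lem:hadamard} and \ref{lem:faces}, together with the continuity of $v_k$, give
\[
v_k(A)\le(1+m/k)^{k/2}\,v_k(T)\le e^{m/2}v_k(T).
\]
Also $v_k(A)=0$ for $k>d$. So the measure $Q$ of Lemma \ref{lem:cover} has total mass at most $\Phi(\epsilon)$.

Choose a maximal subset of $A$ whose pairwise distances exceed $2\epsilon$. It is a $2\epsilon$-cover of $A$. The balls of radius $\epsilon$ around its points are disjoint, and each has mass at least one. This proves the first bound.

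For the second, we round a fractional cover, as in \cite{Nas}. By H\"older's inequality, $A$ lies in a $d$-dimensional ball of radius $X_bB_b$. It therefore has an $\eta$-cover $Z\subset A$ with $|Z|\le(1+2X_bB_b/\eta)^d$. Weight the subsets $\{z\in Z:\|z-y\|_2\le\epsilon\}$, $y\in A$, according to $Q$. Each point of $Z$ then receives weight at least one. By Lov\'asz's theorem on fractional covers \cite{Lov}, at most $(1+\log|Z|)\,Q(A)$ of these subsets suffice to cover $Z$. The corresponding points $y$ form an $(\epsilon+\eta)$-cover of $A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

We construct a separate sample for each term of the sum. Fix $1\le k\le p$. We need four facts.

\medskip\noindent\textbf{Fact 1.} \emph{Let $Y\in\R^{k\times p}$ and $\lambda>0$. If $\|X\beta\|_2\ge\lambda\sqrt n\,\|YD\beta\|_2$ for all $\beta\in\R^p$, then $N_S(\epsilon)\ge\lambda^k\vol_k(YT)/(\kappa_k\epsilon^k)$.}

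\smallskip
The map $X\beta\mapsto YD\beta$ is well defined, and it extends to a linear map $\R^n\to\R^k$ of norm at most $1/(\lambda\sqrt n)$. A cover of $\F_{|S}$ thus yields a cover of $YT$ by the same number of balls of radius $\epsilon/\lambda$. Now compare volumes.

\medskip\noindent\textbf{Fact 2.} \emph{There is $U\in\R^{k\times p}$, with columns of norm at most one, such that $\vol_k(UT)\ge\frac2p\,2^{-k}v_k(T)$.}

\smallskip
Let $\omega$ be the maximum of $\vol_k(UT)$ over these matrices, which is attained by compactness. If $G$ is Gaussian with columns $G_j$, then
\[
\E\vol_k(GT)\le\omega\,\E\max_j\|G_j\|_2^k\le\omega p\,\E\|G_1\|_2^k=\omega p\,\frac{2^{k/2}\,\Gamma(k)}{\Gamma(k/2)}.
\]
Substituting into (\ref{eq:tsirelson}) gives $v_k(T)\le2^{k-1}p\,\omega$. We keep the maximizing $U$ for the next two facts.

\medskip\noindent\textbf{Fact 3.} \emph{There is a sample with $|x_{ij}|=\sigma_j$ and $\|X\beta\|_2\ge\frac79\sqrt n\,\|UD\beta\|_2$ for all $\beta$.}

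\smallskip
We use Gaussian sign rounding \cite{Nes}. Raise the diagonal entries of $U^TU$ to one, and call the result $\Sigma$. Let $\zeta$ be the vector of signs of a centered Gaussian vector with covariance $\Sigma$. Then $\E\zeta_i\zeta_j=\frac2\pi\arcsin\Sigma_{ij}$. The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives $\E\zeta\zeta^T\succeq\frac2\pi\Sigma\succeq\frac2\pi U^TU$.

For each $z\in\{\pm1\}^p$, put $\lceil L\Pr(\zeta=z)\rceil$ copies of $Dz$ in the sample. Then $n\le L+2^p$, and
\[
\frac1nX^TX\succeq\frac L{L+2^p}\cdot\frac2\pi\,DU^TUD.
\]
Since $2/\pi>(7/9)^2$, any large enough $L$ works.

\medskip\noindent\textbf{Fact 4.} \emph{There is $Y\in[-1,1]^{k\times p}$ with $\vol_k(YT)\ge(c\sqrt k)^k\vol_k(UT)$, where $c>0$ is an absolute constant.}

\smallskip
We use two classical theorems, in which $c_1$ and $C_1$ are positive absolute constants.
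\begin{itemize}
\item Kashin's theorem \cite{Kas}, in dual form: there is a $k\times2k$ matrix $O$ with orthonormal rows such that $O[-1,1]^{2k}\supset c_1\sqrt k\,B_2^k$.
\item Milman's theorem (see \cite{MP} for nonsymmetric sets): for each nonempty compact convex $A\subset\R^{2k}$, there is an ellipsoid $\mathcal E=RB_2^{2k}$ such that each of $A$ and $\mathcal E$ is covered by at most $C_1^k$ translates of the other. If $A$ has empty interior, the theorem is applied in its affine hull, and the matrix $R$ is singular.
\end{itemize}
Applying the first to each column of $U$, we can write $c_1\sqrt k\,U=OY_0$ with $Y_0\in[-1,1]^{2k\times p}$. Apply the second to $A=Y_0T$.

For a set $J$ of $k$ indices, let $\pi_J:\R^{2k}\to\R^k$ select those coordinates. For any $k\times2k$ matrix $H$, the volume of $H\mathcal E$ is $\kappa_k$ times the Euclidean norm of the vector of $k\times k$ minors of $HR$. By the Cauchy--Binet formula, this vector for $H=O$ is a linear combination of the vectors for $H=\pi_J$. There are at most $4^k$ terms. Their coefficients are minors of $O$, which have absolute value at most one. Therefore
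\[
\vol_k(OA)\le C_1^k\vol_k(O\mathcal E)\le(4C_1)^k\max_J\vol_k(\pi_J\mathcal E)\le(4C_1^2)^k\max_J\vol_k(\pi_JA).
\]
The left side equals $(c_1\sqrt k)^k\vol_k(UT)$. Take $Y=\pi_JY_0$ for the best $J$, and $c=c_1/(4C_1^2)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Any point with $|x_{ij}|\le\sigma_j$ for all $j$ satisfies $\|x_i\|_r\le\|\sigma\|_r\le X_b$, so the samples below are admissible. Facts 1--3 give, for each $k\le p$, a sample with $|x_{ij}|=\sigma_j$ and
\begin{equation}\label{eq:term}
N_S(\epsilon)\ge\frac2p\cdot\frac{v_k(T)}{\kappa_k(a\epsilon)^k},
\end{equation}
where $a=18/7$. Let $N^*\ge1$ be the largest of these covering numbers. Then
\[
\Xi_p(7a\epsilon/6)\le1+\frac{pN^*}2\sum_{k\ge1}(6/7)^k=1+3pN^*\le4pN^*.
\]
Since $7a/6=3$, this proves (b).

For (c), let $k\le\min\{n,p\}$ and take $Y$ from Fact 4. Repeat each row of $YD$ exactly $\lfloor n/k\rfloor\ge n/(2k)$ times, and fill the sample up to size $n$ with zero vectors. Fact 1 applies with $\lambda=1/\sqrt{2k}$. Together with Facts 2 and 4, it gives (\ref{eq:term}) with $a=2\sqrt2/c$. Summing over $k\le\min\{n,p\}$ as before proves (c) with $C=7a/6$.
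\end{proof}

\section{Discussion and Conclusion}

We return to the three questions of the introduction. Constraints can be used for any design, since neither Proposition \ref{prop:lattice} nor Theorem \ref{thm:main} involves an eigenvalue (Q1). Their effect on the worst-case covering number is measured by the intrinsic volumes of the feasible set (Q2). The same formula applies to a convex cost, at a price that depends only on the number of predictions entering that cost (Q3).

The result has limits. The lower bounds concern the worst sample with a given scale, and a particular sample may have a much smaller covering number. We have not found the best constant in the radius. The two sides of (\ref{eq:summary}) are informative when the logarithm of the sum is large compared with $m+\log p$. Section \ref{sec:tied} shows that a term linear in $m$ is unavoidable in this comparison. We do not know whether the factor $4p$ is optimal.

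\end{document}
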